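# A Sharp Regret Threshold and an Exact Algorithm for Extensive-Form Perfect Equilibrium in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods for the Extensive-Form Perfect Equilibrium (EFPE) give every action probability at least $\epsilon$, solve the perturbed game until each information set has regret at most $\delta$, and then reduce both numbers. We determine how small $\delta$ must be, in the worst case, for two-player zero-sum games with perfect recall. Let $K-1$ be the number of actions after which the same player may move again, and let $d$ be the largest number of moves that one player makes in a play. The regret test guarantees perfect limiting realization plans in all games with a given $K$ if and only if $\delta=o(\epsilon^K)$. For behavioral strategies, and $2\le d\le K$, the exact condition is $\delta=o(\epsilon^{K+d-1})$. The exponent can be linear in the size of the game even when nobody moves more than twice and no information set is rarely reached. For quasi-perfect equilibrium, exploitability $o(\epsilon^{2d-1})$ suffices.

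We also give an algorithm that resolves the orders of $\epsilon$ one at a time and never assigns $\epsilon$ a value. With at most $6K+9$ ordinary linear programs, it finds an exact EFPE and a compact linear description of the realization plans of all uniform-tremble EFPEs. Combined with the recent strongly polynomial algorithm for linear programming, it takes polynomially many arithmetic operations for arbitrary real payoffs and chance probabilities.

## 1 Introduction

A Nash Equilibrium (NE) of an extensive-form game may respond badly to mistakes. Selten [18] removed this defect by forcing every action to be played with a small probability and letting these *trembles* vanish. When all trembles equal $\epsilon$, the limits are the EFPEs that computational work usually targets.

An iterative solver reaches an equilibrium of the perturbed game only approximately, so it needs a rule for when to reduce $\epsilon$. Ren et al. [16] propose one. They call a profile a $\delta$-Information Set Nash Equilibrium ($\delta$-ISNE) if its regret, conditional on reaching any information set, is at most $\delta$. Whenever this test is passed, they multiply $\epsilon$ and $\delta$ by the same factor. They attribute the difficulty of small perturbations to low reach probabilities, which the conditioning is meant to offset.

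This raises the question of which relation between $\delta$ and $\epsilon$ makes the test a certificate of perfection. We answer it for two-player zero-sum games with perfect recall. The governing parameter is the *order* $K$ of the game: one plus the number of actions after which the same player may move again.

- **A sharp threshold.** Under uniform trembles, the test certifies perfection in all games of order at most $K$ exactly when $\delta=o(\epsilon^K)$. If behavior off the path of play must converge too, and the depth is at most $d$ with $2\le d\le K$, the condition is exactly $\delta=o(\epsilon^{K+d-1})$ (Theorem 8). The rule $\delta\propto\epsilon$ is therefore insufficient, and so is every fixed power of $\epsilon$.
- **An obstruction unrelated to low reach.** We construct two games of depth at most two and size $O(K)$ whose unique perfect equilibria are at distance one. For every small tremble vector, uniform or not, they share an approximate solution whose regret is at most the $K$-th power of the largest tremble (Theorem 7). For the Quasi-Perfect Equilibrium (QPE), an exponent depending only on depth suffices (Theorem 9).
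- **An exact algorithm.** Giving each variable its own adaptively chosen power of $\epsilon$ reduces EFPE computation to $O(K)$ linear programs in which $\epsilon$ does not appear (Theorems 10 and 11).

The lower bounds concern what an accuracy guarantee can certify. They do not bound the running time of a particular solver, whose iterates may be better than its guarantee.

## 2 Related Work

### 2.1 Iterative Refinement Algorithms

Farina, Kroer and Sandholm [8] and Kroer, Farina and Sandholm [12] solve games with a fixed perturbation and evaluate their solutions by information set regret. The closest earlier result on thresholds is due to Bernasconi, Marchesi and Trovò [1]. They prove that equilibria of regularized and perturbed games approach an EFPE when the regularization weight is below a sufficiently large power of $\epsilon$. They also show that the two limits cannot be exchanged. Etessami [5] passes from approximate to nearby exact refinements in multiplayer games, using doubly exponentially small tolerances. To our knowledge, the exact exponent and its growth at constant depth are new.

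### 2.2 Exact Refinement Algorithms

Miltersen and Sørensen [13] and Farina and Gatti [6] compute a QPE and an EFPE in polynomial time. They substitute an $\epsilon$ that is small relative to the encoding length of the game. Ganzfried [9] does the same for extensive-form proper equilibria. Farina, Gatti and Sandholm [7] decrease $\epsilon$ until an optimal basis is stable, and Jeroslow [11] runs the simplex method over rational functions.

Linear programming was shown to be strongly polynomial by OpenAI in 2026, as reported and improved in [22]. For rational games, this can be combined with an explicit small $\epsilon$. That choice of $\epsilon$ is unavailable for real data, and our reduction does not need it.

Our error bound uses the proximity argument of Cook et al. [3]; see also [4]. The threshold resembles Veinott's theorem that finitely many orders of discount optimality imply Blackwell optimality [19]. O'Sullivan and Veinott [15] resolve those orders by a sequence of linear programs. Our rescaling step is in the spirit of Chubanov's method [2], Murota's combinatorial relaxation [14], and the potential updates of Gurvich, Karzanov and Khachiyan [10].

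## 3 Preliminaries

### 3.1 Games and Sequence-Form Strategies

A *game* $\Gamma$ is a finite two-player zero-sum extensive-form game with perfect recall and positive chance probabilities. Player 1 maximizes. All norms are maximum norms.

Player $i$ has information sets $\mathcal I_i$, actions $A(I)$, and sequences $\Sigma_i=\{\emptyset\}\cup\{Ia\}$. The parent sequence of $I$ is $pI$, and $N=|\Sigma_1|+|\Sigma_2|$. A behavioral strategy $x_i$ has a realization plan $q_i$, given by $q_i[\emptyset]=1$ and $q_i[Ia]=q_i[pI]\,x_i[Ia]$.

Realization plans are the nonnegative solutions of $q_i[\emptyset]=1$ and $\sum_a q_i[Ia]-q_i[pI]=0$, which we write as $F_iq_i=f_i$ [20]. Player 1's expected payoff is $q_1^\top Uq_2$. Set $U_1=U$ and $U_2=-U^\top$.

**Definition 1 (Depth and Order).** The *depth* $d$ is the largest number of moves made by one player in one play. The *order* is
$$K=1+\bigl|\{pI: I\in\mathcal I_1\cup\mathcal I_2,\ pI\ne\emptyset\}\bigr|.$$

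Thus $d\le K\le|\mathcal I_1|+|\mathcal I_2|$. Matrix games have $K=1$, and three-card Kuhn poker has $d=2$ and $K=4$.

### 3.2 Perturbed Games and Refinements

A *tremble vector* $\eta>0$ satisfies $\sum_a\eta[Ia]<1$ for every $I$. The game $\Gamma^\eta$ requires $x[Ia]\ge\eta[Ia]$. The exploitability $\mathrm{Exp}_\eta(x)$ is the sum of the players' gains from best responding in $\Gamma^\eta$.

When all trembles equal $\epsilon$, we write $\Gamma^\epsilon$. Its strategy polytopes are
$$\mathcal Q_i^\epsilon=\{q_i:F_iq_i=f_i,\ R_iq_i\ge0\},\qquad R_i=\mathrm{Id}-\epsilon C_i,$$
where $(C_iq_i)[Ia]=q_i[pI]$ and $(C_iq_i)[\emptyset]=0$. The nonzero columns of $C_i$ are those of the parent sequences.

**Definition 2 (EFPE).** An *$\epsilon$-EFPE* is an NE of $\Gamma^\epsilon$. An *EFPE* is a limit, in behavioral strategies, of $\epsilon_k$-EFPEs with $\epsilon_k\to0$. The set of realization plans of EFPEs is denoted by $\mathcal E$. A limit obtained from arbitrary tremble vectors $\eta_k\to0$ is called *Selten-perfect*.

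By compactness, $\mathcal E$ is also the set of limits of realization plans of $\epsilon$-EFPEs, which is the definition in [16].

### 3.3 Information Set Regret

The counterfactual values of a profile $x$ satisfy
$$v_i[\sigma]=(U_iq_{-i})[\sigma]+\sum_{I:pI=\sigma}\langle v_i(I),x_i(I)\rangle. \tag{1}$$
Let $\pi(I)$ be the sum, over the nodes of $I$, of the reach probability contributed by chance and the opponent.

**Definition 3 ($\delta$-ISNE).** A profile $x$ of $\Gamma^\eta$ is a *$\delta$-ISNE* if
$$\langle v_i(I),x'-x_i(I)\rangle\le\delta\,\pi(I)$$
for each player $i$, each $I\in\mathcal I_i$, and each distribution $x'$ allowed at $I$ in $\Gamma^\eta$.

Deviations respect the trembles, as in the regret updates of [16], so exact equilibria have zero regret. Allowing all deviations gives a stricter test, to which our sufficient conditions also apply.

**Lemma 4.** A $\delta$-ISNE of $\Gamma^\eta$ has $\mathrm{Exp}_\eta(x)\le2d\delta$.

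*Proof.* We use the usual counterfactual decomposition [21]. Multiply (1) by the realization plan $q_i'[\sigma]$ of a deviation and sum over $\sigma$. The gain from deviating equals $\sum_Iq_i'[pI]\langle v_i(I),x_i'(I)-x_i(I)\rangle$, which is at most $\delta\sum_Iq_i'[pI]\pi(I)$. The last sum is the expected number of moves of player $i$. ∎

### 3.4 Elementary Vectors

An *elementary vector* of a subspace is a nonzero vector with minimal support. The following standard facts hold for a matrix $M$ over any ordered field; see [17].

- **(E1)** Every vector $z$ of a subspace is a sum of elementary vectors $h$ that *conform* to it, meaning that $h_j\ne0$ implies $h_jz_j>0$.
- **(E2)** Every elementary vector of the kernel or row space of $M$ is a multiple of a vector whose nonzero entries are signed minors of $M$. The empty minor is 1.
- **(E3)** For each $j$, exactly one of the kernel and the row space contains a nonnegative vector that is positive at $j$.

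## 4 The Regret Threshold for EFPE

An adaptive method accepts a profile of $\Gamma^\epsilon$ once its regret is at most some threshold $\delta(\epsilon)\ge0$. This section characterizes the thresholds that are safe. The proofs are in the Appendix.

**Definition 5 (Soundness).** Consider all sequences $\epsilon_k\to0$ and all choices of a $\delta(\epsilon_k)$-ISNE $x^k$ of $\Gamma^{\epsilon_k}$. The threshold $\delta(\cdot)$ is *sound* for $\Gamma$ if every limit point of the realization plans lies in $\mathcal E$. It is *behaviorally sound* if every limit point of $x^k$ is an EFPE.

### 4.1 An Error Bound for Perturbed Games

The perturbation changes a player's linear program by a matrix of rank at most $K$. This limits how badly the program can be conditioned as $\epsilon\to0$.

**Theorem 6 (Error Bound).** For every game there are $C,\epsilon_0>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ and every profile $x$ of $\Gamma^\epsilon$, some $\epsilon$-EFPE $x^*$ satisfies
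$$\|q-q^*\|\le\frac{C\,\mathrm{Exp}_\epsilon(x)}{\epsilon^{K}},\qquad\|x-x^*\|\le\frac{C\,\mathrm{Exp}_\epsilon(x)}{\epsilon^{K+d-1}}.$$

### 4.2 Shallow Games of High Order

A play contains at most $2d$ trembles, so one might expect incentives of order beyond $\epsilon^{2d}$ to be irrelevant. Mixed strategies defeat this expectation. In matching pennies, a small incentive for one player becomes an equally small bias in the other player's strategy. That bias can set the cost of a mistake elsewhere in the tree, where it is multiplied by $\epsilon$ again. Repeating this step builds a long product without a long play.

**Theorem 7 (Indistinguishable Games).** For every $K\ge1$ there are two games $\Gamma_+$ and $\Gamma_-$ that differ only in their payoffs. They have order $K$, depth at most two, $3K-1$ binary information sets, $O(K)$ nodes and payoffs in $[-2,2]$. Moreover:

1. Each has a unique Selten-perfect equilibrium. A certain first move has probability 0 in one of these equilibria and probability 1 in the other.
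2. For every tremble vector with $\|\eta\|\le1/8$, one profile is an $\|\eta\|^K$-ISNE of both $\Gamma_+^\eta$ and $\Gamma_-^\eta$. It plays that move with probability $1/2$, and it reaches every information set with probability at least $1/(14K)$.

Suppose a procedure learns about the payoffs only from $\|\eta\|^K$-ISNEs returned by a solver. It may choose any number of tremble vectors with $\|\eta\|\le1/8$, adaptively, and process the answers in any way. The solver can answer identically in the two games. In one of them, the output is then at distance at least $1/2$ from the perfect equilibrium.

The error can cost payoff. Appendix B gives a variant with uniform trembles in which the accepted profiles converge to a strategy that is weakly dominated by the EFPE strategy.

### 4.3 The Exact Threshold

**Theorem 8 (Sharp Threshold).**

1. For $K\ge1$, a threshold is sound for all games of order at most $K$ if and only if $\delta(\epsilon)=o(\epsilon^K)$. This remains true if only games of depth at most two are considered.
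2. For $2\le d\le K$, a threshold is behaviorally sound for all games of order at most $K$ and depth at most $d$ if and only if $\delta(\epsilon)=o(\epsilon^{K+d-1})$.

Consequently, a threshold is sound for all games exactly when it decays faster than every power of $\epsilon$.

The update $(\epsilon,\delta)\gets(\gamma\epsilon,\gamma\delta)$ of [16] is already unsound at order one. The update $(\epsilon,\delta)\gets(\gamma\epsilon,\gamma^{K+d}\delta)$ is behaviorally sound. If any inner solver passes that test infinitely often, every limit point of the accepted profiles is an EFPE.

### 4.4 Comparison with Quasi-Perfect Equilibrium

Let $\widetilde\Gamma^\epsilon$ impose only the bounds $q_i[\sigma]\ge\epsilon^{|\sigma|}$, where $|\sigma|$ is the length of the sequence. These bounds follow from those of $\Gamma^\epsilon$, but are weaker. Miltersen and Sørensen [13] prove that every behavioral limit point of equilibria of $\widetilde\Gamma^\epsilon$, as $\epsilon\to0$, is a QPE.

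**Theorem 9 (Depth Suffices for QPE).** Let $\epsilon_k\to0$, and let $x^k$ be a profile of $\widetilde\Gamma^{\epsilon_k}$ whose exploitability in that game is $o(\epsilon_k^{2d-1})$. Then every limit point of $x^k$ is a QPE.

At depth two, the exponent 3 thus serves QPE in games of every size, whereas no fixed exponent serves EFPE.

## 5 Adaptive Rescaling for Exact EFPE

A single tolerance must be fine enough to resolve all orders of $\epsilon$ at once. We now resolve them separately.

### 5.1 Rescaling a Perturbed Linear System

Order the field $\mathbb R(\epsilon)$ of rational functions by their signs at small positive $\epsilon$. Let $\nu(f)$ be the order of vanishing of $f$ at zero, with $\nu(0)=\infty$. We apply $\nu$ to vectors coordinatewise. If $|f|\le|g|$, then $\nu(f)\ge\nu(g)$.

Let $M(\epsilon)$ be a matrix of real polynomials with $\ell$ columns, and let $L$ be its kernel over $\mathbb R(\epsilon)$. For $p\in\mathbb Z_{\ge0}^\ell$ and $z\in L$ with $\nu(z)\ge p$, define
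$$\mathrm{in}_p(z)_j=\lim_{\epsilon\to0}\epsilon^{-p_j}z_j(\epsilon).$$
These vectors form a real subspace $L_p\subseteq\mathbb R^\ell$.

Let $P(p)$ be the largest support of a nonnegative vector in $L_p$. A vector with this support is given by any optimal solution of
$$\max\Bigl\{\sum_jy_j:\ \bar z\in L_p,\ \ 0\le y\le\mathbf 1,\ \ y\le\bar z\Bigr\}. \tag{2}$$
Coordinates outside $P(p)$ must vanish at their current scale, so the algorithm moves them to the next power of $\epsilon$.

> **Algorithm 1: Adaptive Rescaling**
>
> **Input:** $M(\epsilon)$ and a bound $D$ on the degrees of its minors.
>
> **Subroutine** Rescale$(T)$: Start from $p=0$. Repeat $T$ times: solve (2) and add 1 to $p_j$ for every $j\notin P(p)$. Return $p$.
>
> 1. Set $p\gets$ Rescale$(2D+1)$.
> 2. Delete all columns $j$ with $p_j>D$. If none remain, return $z=0$.
> 3. Set $p\gets$ Rescale$(D+1)$ for the remaining matrix.
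> 4. Solve (2) once more, obtaining $\bar z$.
> 5. **Output** a polynomial vector $z\in L$ with $\mathrm{in}_p(z)=\bar z$, extended by zeros on the deleted columns.

**Theorem 10 (Correctness of Adaptive Rescaling).** Suppose all minors of $M(\epsilon)$ have degree at most $D$. For all sufficiently small $\epsilon>0$, the output $z(\epsilon)$ is a nonnegative vector of largest support in $\ker M(\epsilon)$. The algorithm solves at most $3D+3$ real linear programs with $O(\ell)$ variables and constraints. Its other work takes a number of arithmetic operations and comparisons polynomial in $D$ and the dimensions of $M$.

The optimality conditions of any linear program with data polynomial in $\epsilon$ can be homogenized to this form. The theorem therefore also applies to the trembling linear programs of [7].

### 5.2 Application to EFPE

For $i=1,2$, consider the homogeneous system
$$F_iq_i=\tau f_i,\qquad R_iq_i=e_i,\qquad -U_iq_{-i}=F_i^\top\lambda_i+R_i^\top s_i,\qquad f_1^\top\lambda_1+f_2^\top\lambda_2=0. \tag{3}$$
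Here $\tau,q_i,e_i,s_i$ are nonnegative, and each $\lambda_i$ is written as a difference of nonnegative vectors. Solutions with $\tau=1$ describe the $\epsilon$-EFPEs.

**Theorem 11 (Exact EFPE and Its Polytope).** Let $\Gamma$ have arbitrary real payoffs and positive real chance probabilities. Applied to (3), Algorithm 1 solves at most $6K+9$ linear programs with $O(N)$ variables and constraints, and yields:

1. an exact EFPE, specified at every information set;
2. a description of $\mathcal E$ as a linear image of a polyhedron with $O(N)$ variables and constraints.

Theorem 1 of [22] states that a real linear program with $m$ constraints and $n$ variables can be solved exactly and deterministically in $O(nm^2+m^{50})$ operations. With that solver, the number of arithmetic operations and comparisons in Theorem 11 is polynomial in the size of the game tree alone.

One further linear program computes the distance from any realization plan to $\mathcal E$. Another finds the EFPE that earns the most against a given opponent strategy.

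## 6 Conclusion and Future Work

In two-player zero-sum games with uniform trembles, information set regret certifies perfection in the worst case exactly when it is $o(\epsilon^K)$, or $o(\epsilon^{K+d-1})$ for behavioral strategies. The exponent counts the actions after which a player must allow for their own later mistakes, across the whole tree. Rescaling each variable separately replaces this accuracy requirement by $O(K)$ ordinary linear programs.

Two questions remain. Theorem 7 covers arbitrary small trembles, but our matching upper bound covers uniform ones, and we do not know the threshold when trembles vary freely between information sets. Also, Algorithm 1 uses exact elimination. It would be useful to carry out its rescaling with game tree traversals alone.

## Appendix A: Proof of Theorem 6

We first prove a proximity lemma and then apply it to each player's linear program.

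**Lemma 12.** Suppose all minors of a polynomial matrix $M(\epsilon)$ have degree at most $D$. There are $C,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Given a coordinate $g$ and real vectors with $M(\epsilon)z=M(\epsilon)z^\circ$, some $z^*$ lies coordinatewise between $z$ and $z^\circ$ and satisfies
$$M(\epsilon)z^*=M(\epsilon)z,\qquad z_g^*=z_g^\circ,\qquad\|z^*-z\|\le C\epsilon^{-D}|z_g^\circ-z_g|.$$

*Proof.* There are finitely many minors. For small $\epsilon$, each one that is not identically zero has absolute value between $c\epsilon^D$ and $c'$, for positive constants $c,c'$. By (E2), every elementary kernel vector with $h_g\ne0$ satisfies $\|h\|\le C\epsilon^{-D}|h_g|$, where $C=c'/c$.

Decompose $z^\circ-z$ by (E1), and obtain $z^*$ by adding to $z$ the summands with $h_g\ne0$. By conformity, $z^*$ lies between $z$ and $z^\circ$, and the numbers $|h_g|$ sum to $|z_g^\circ-z_g|$. ∎

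**Step 1: Realization plans.** Consider the program that maximizes $g$ subject to
$$F_1q_1=f_1,\quad R_1q_1=e,\quad U^\top q_1=F_2^\top\lambda+R_2^\top s,\quad g=f_2^\top\lambda,\quad e,s\ge0.$$
By duality, the largest feasible $g$ for a fixed $q_1\in\mathcal Q_1^\epsilon$ is $\min_{q_2'\in\mathcal Q_2^\epsilon}q_1^\top Uq_2'$. The optimum $g^\circ$ is therefore the value of $\Gamma^\epsilon$.

Substitute $q_1[\emptyset]=1$, which moves that column to the right-hand side. The matrix becomes $M_0+\epsilon M_1$. Up to sign, $M_1$ has two nonzero blocks:

- $C_1$ without its column $\emptyset$, whose rank is at most the number of nonempty parent sequences of player 1;
- $C_2^\top$, whose rank is at most one more than the corresponding number for player 2.

Hence $\operatorname{rank}M_1\le K$. By multilinearity of the determinant, every minor has degree at most $K$.

Let $z$ be the feasible point with the given $q_1$ and the largest possible $g$, and let $z^\circ$ be optimal. Then $0\le g^\circ-g\le\mathrm{Exp}_\epsilon(x)$. The point $z^*$ of Lemma 12 is feasible and optimal. Its component $q_1^*$ is thus an optimal strategy within $C\epsilon^{-K}\mathrm{Exp}_\epsilon(x)$ of $q_1$.

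The same argument applies to player 2. A pair of optimal strategies is an equilibrium, which proves the first bound.

**Step 2: Behavioral strategies.** We have
$$x[Ia]-x^*[Ia]=\frac{(q[Ia]-q^*[Ia])+x^*[Ia]\,(q^*[pI]-q[pI])}{q[pI]}.$$
Since $q[pI]\ge\epsilon^{d-1}$, it follows that
$$\|x-x^*\|\le2\epsilon^{-(d-1)}\|q-q^*\|. \tag{4}$$
This proves the second bound after doubling $C$. ∎

## Appendix B: Proof of Theorem 7

**Step 1: Games from polynomials.** Fix binary information sets and their parent sequences. Let $\Phi$ be a linear combination of $S$ monomials $q_1[\sigma_1]q_2[\sigma_2]$, such that every information set occurs along one of their sequences.

Build a game as follows. Chance secretly picks a monomial uniformly. Each player then moves at the information sets along their own sequence, stopping after the first departure from it. Neither observes the other's moves. The payoff is the coefficient of the monomial if both follow their sequences, and zero otherwise.

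This game has perfect recall and expected payoff $\Phi/S$. It satisfies $\pi(I)\ge1/S$ for every $I$ and every profile. Constant terms of $\Phi$ do not affect incentives and may be dropped.

Define the *slope* at $I$ as the derivative of $\Phi$ with respect to the probability of action 1 at $I$, divided by $q[pI]$. Up to sign, the slope is $S$ times the difference of the two counterfactual values. Player 1 prefers the upper end of the allowed interval when the slope is positive, and player 2 prefers the lower end. The regret at $I$ is at most the absolute slope times the distance from the preferred end.

**Step 2: The construction.** Put $n=K-1$. Player 1 has information sets $X_0,\dots,X_n$, and player 2 has $Y_1,\dots,Y_n$ and $W$, all with empty parent. Player 2 also has a set $Z_k$ following action 1 at $Y_k$. The order is $K$, and there are $3K-1$ information sets.

Write $\alpha_k,\beta_k,\zeta_k,\omega$ for the probabilities of action 1 at $X_k,Y_k,Z_k,W$. Set $\xi_0=\alpha_0$, and $\xi_k=2\alpha_k-1$ for $k\ge1$. Define
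$$\Phi_\pm=-\xi_0+\sum_{k=1}^n\Bigl[\beta_k\zeta_k\xi_{k-1}+\bigl(\tfrac12-\beta_k\bigr)\xi_k\Bigr]\pm\tfrac14\bigl(\omega-\tfrac12\bigr)\xi_n.$$
Use the same $S=5n+3$ monomials for both signs, allowing zero coefficients:
$$\alpha_k,\quad\beta_k,\quad\alpha_k\beta_k,\quad\beta_k\zeta_k,\quad\alpha_{k-1}\beta_k\zeta_k,\quad\omega,\quad\alpha_n\omega.$$
All coefficients lie in $[-2,2]$.

Put $c_k=\beta_{k+1}\zeta_{k+1}$ for $k<n$, and $c_n=\pm\frac14(\omega-\frac12)$. The slopes are as follows, where $k\ge1$.

| Information set | $X_0$ | $X_k$ | $Y_k$ | $Z_k$ | $W$ |
|---|---|---|---|---|---|
| Slope | $c_0-1$ | $2(\frac12-\beta_k+c_k)$ | $\zeta_k\xi_{k-1}-\xi_k$ | $\xi_{k-1}$ | $\pm\xi_n/4$ |

**Step 3: Approximate solutions.** Let $\|\eta\|\le1/8$. For any allowed $\omega$, define a profile $x(\omega)$ by putting $\alpha_0$ and all $\zeta_k$ at their lower bounds, and setting
$$\xi_k=\zeta_k\xi_{k-1}\quad(k=1,\dots,n),\qquad\beta_k=\tfrac12+c_k\quad(k=n,\dots,1). \tag{5}$$
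Then $0<\xi_k\le\|\eta\|^{k+1}$ and $|c_k|\le1/8$. For $k\ge1$, both $\alpha_k$ and $\beta_k$ lie in $[3/8,5/8]$, strictly inside their allowed intervals.

The slopes at $X_k$ and $Y_k$ vanish for $k\ge1$. At $X_0$ and each $Z_k$, the player is at the preferred end. Only $W$ can have positive regret, and that regret is at most
$$|\omega-\omega^*|\,\|\eta\|^K, \tag{6}$$
where $\omega^*$ is the lower bound on $\omega$ in $\Gamma_+^\eta$ and the upper bound in $\Gamma_-^\eta$.

At $\omega=1/2$ we have $c_n=0$, so $x(1/2)$ is the same profile in both games. It reaches every information set with probability at least $3/(8S)\ge1/(14K)$. This proves part 2.

**Step 4: Uniqueness.** By (6) and Lemma 4, $x^*=x(\omega^*)$ is an equilibrium of the perturbed game. Let $x'$ be any equilibrium. Since the game is zero-sum, $(x_1^*,x_2')$ and $(x_1',x_2^*)$ are equilibria too.

In the first pair, the nonzero slopes at $Z_k$ and $W$ force $\zeta_k'=\zeta_k^*$ and $\omega'=\omega^*$. Each $\alpha_k^*$ with $k\ge1$ is interior, so its slope vanishes. This forces $\beta'=\beta^*$, by the second recursion in (5).

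In the second pair, the negative slope at $X_0$ forces $\alpha_0'=\alpha_0^*$. Each $\beta_k^*$ is interior, which forces the first recursion in (5). Hence $x'=x^*$.

As $\eta\to0$ in any manner, $x^*$ has a single limit. It has $\omega=0$ in $\Gamma_+$ and $\omega=1$ in $\Gamma_-$. This proves part 1. ∎

**A dominated limit.** Take $n\ge1$ and uniform trembles. Add an information set after action 0 at $W$, with action-1 probability $\zeta'$, and add $(1-\omega)(\zeta'-\alpha_0)$ to $\Phi_+$. The new slope is 1 and the slope at $X_0$ stays negative, so $\zeta'=\alpha_0=\epsilon$. The slope at $W$ is then unchanged, and Steps 3 and 4 still apply, with exponent $n+1$ in (6).

Against any strategy of player 1, player 2's limiting strategy in $x(\omega)$ gives $\Phi=-(2-\omega)\alpha_0$. The limit with $\omega=1/2$ is therefore weakly dominated by the EFPE strategy, which has $\omega=0$.

## Appendix C: Proof of Theorem 8

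**Step 1: Sufficiency.** By Lemma 4 and Theorem 6, the stated thresholds put each accepted profile within $o(1)$ of an $\epsilon_k$-EFPE. The distance is between realization plans in part 1 and between behavioral strategies in part 2. The two sequences thus have the same limit points.

**Step 2: Necessity in part 1.** If $\delta(\epsilon)$ is not $o(\epsilon^K)$, there are $c\in(0,1/2]$ and $\epsilon_k\to0$ with $\delta(\epsilon_k)\ge c\epsilon_k^K$. By (6), the profile $x(c)$ of $\Gamma_+^{\epsilon_k}$ is accepted for all large $k$. Its realization plan has $\omega=c$, while the only point of $\mathcal E$ has $\omega=0$.

**Step 3: Necessity in part 2.** We modify the construction so that a change of order $\epsilon^{d-1}$ at $W$ causes a constant change off the path. Put $n=K-d+1\ge1$, and make three changes to the information sets of Appendix B.

- Replace $Z_1$ by a chain of $d-1$ information sets, each following action 1 at the previous one. Let $\zeta_1$ be the product of their action-1 probabilities.
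- Give player 2 a set $J$ with the same parent as the last set of this chain. Let $\theta=q_2[pJ]$, and let $\iota$ be the probability of action 1 at $J$.
- Add sets $Y_0$ for player 2 and $X'$ for player 1, both with empty parent. Call their action-1 probabilities $\beta_0$ and $\alpha'$, and put $\xi'=2\alpha'-1$.

The depth is $d$. There are $(d-1)+(n-1)=K-1$ nonempty parent sequences. Take
$$\Phi=\beta_0-\xi_0+\sum_{k=1}^n\bigl[\beta_k\zeta_k\xi_{k-1}+(2\beta_0-\beta_k)\xi_k\bigr]+\omega\xi_n+\xi'\bigl(\theta(\iota-\tfrac12)-\omega+\beta_0\bigr).$$

For $\epsilon\le1/8$ and $c\in[0,1/2]$, define a profile as follows. Action 1 has probability $\epsilon$ at $X_0$, at $Y_0$, along the chain, and at $Z_2,\dots,Z_n$. Further,
$$\xi_k=\zeta_k\xi_{k-1},\qquad\xi'=0,\qquad\omega=\epsilon+c\epsilon^{d-1},$$
$$\beta_n=2\epsilon+\omega,\qquad\beta_k=2\epsilon+\beta_{k+1}\zeta_{k+1}\quad(1\le k<n),\qquad\iota=\tfrac12+c\epsilon^{d-1}/\theta.$$
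Then $\xi_n=\epsilon^K$, and $\beta_k\in[2\epsilon,4\epsilon]$ for $k\ge1$. Since $\theta=\beta_1\epsilon^{d-2}$, we get $\frac12+\frac c4\le\iota\le\frac34$. The profile is feasible.

The slopes vanish at $X'$, at $J$, and at $X_k,Y_k$ for $k\ge1$. The slope at $X_0$ is negative. The slopes at $Y_0$, along the chain, and at $Z_2,\dots,Z_n$ are positive. All these sets have zero regret. The slope at $W$ is $\epsilon^K$, so the profile is a $c\epsilon^{K+d-1}$-ISNE.

For $c=0$ it is an equilibrium $x^*$. Any optimal strategy of player 2 is a best response to $x_1^*$, and so has $\beta_0=\omega=\epsilon$. The interior choice $\xi'=0$ must be a best response to that strategy, which forces $\theta(\iota-\frac12)=0$. Hence every $\epsilon$-EFPE, and therefore every EFPE, has $\iota=1/2$.

If $\delta(\epsilon)$ is not $o(\epsilon^{K+d-1})$, the profiles above are accepted for some fixed $c>0$ along a sequence $\epsilon_k\to0$. Their limit points have $\iota\ge\frac12+\frac c4$ and are not EFPEs. ∎

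## Appendix D: Proof of Theorem 9

Put $l_i[\sigma]=\epsilon^{|\sigma|}$. Player 1's program for $\widetilde\Gamma^\epsilon$ maximizes $g$ subject to
$$F_1q_1=f_1,\quad U^\top q_1=F_2^\top\lambda+s,\quad g=f_2^\top\lambda+l_2^\top s,\quad q_1\ge l_1,\quad s\ge0.$$
Only one row of the equality matrix involves $\epsilon$, and its entries have degree at most $d$. All minors therefore have degree at most $d$.

Apply Lemma 12 as in Appendix A. The lower bounds are preserved because the new point lies between two feasible points. Doing this for both players gives an equilibrium whose realization plans are within $o(\epsilon_k^{d-1})$ of those of $x^k$.

Inequality (4) still holds, so the behavioral distance is $o(1)$. The claim follows from the theorem of [13] stated in Section 4.4. ∎

## Appendix E: Proof of Theorem 10

For small $\epsilon>0$, every minor has the sign that it has in $\mathbb R(\epsilon)$. By Cramer's rule, the elementary vectors of $\ker M(\epsilon)$ are then, up to scaling, evaluations of those of $L$, with the same signs. By (E1), nonnegative vectors have the same largest support $P^*$ in both settings. We may therefore work over $\mathbb R(\epsilon)$.

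Let $p^t$ be the vector after $t$ rounds of Rescale, so $0\le p_j^t\le t$. Let $\mathcal A_t$ be the set of $z\in L$ with $\nu(z)\ge0$ whose negative coordinates all satisfy $\nu(z_j)\ge t$. These are the solutions that are nonnegative up to an error $O(\epsilon^t)$.

**Lemma 13.** For every $t\ge0$:

(a) Every $z\in\mathcal A_t$ has $\nu(z)\ge p^t$.

(b) Some $z^t\in L$ has $\nu(z^t)\ge p^t$ and $\mathrm{in}_{p^t}(z^t)_j>0$ whenever $p_j^t<t$.

*Proof.* Both claims hold for $t=0$, with $z^0=0$. Assume them for $t$, and write $P=P(p^t)$.

For (a), let $z\in\mathcal A_{t+1}\subseteq\mathcal A_t$. Then $\nu(z)\ge p^t$. A negative coordinate has $\nu(z_j)\ge t+1>p_j^t$, so $\mathrm{in}_{p^t}(z)$ is nonnegative. It therefore vanishes outside $P$, which gives $\nu(z)\ge p^{t+1}$.

For (b), choose $y\in L$ such that $\mathrm{in}_{p^t}(y)$ is nonnegative with support $P$. Then $\nu(y)\ge p^{t+1}$. Set $z^{t+1}=\epsilon z^t+cy$ for a real $c>0$, so that $\nu(z^{t+1})\ge p^{t+1}$.

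For $j\in P$, coordinate $j$ of $\mathrm{in}_{p^{t+1}}(z^{t+1})$ is $c\,\mathrm{in}_{p^t}(y)_j>0$. For $j\notin P$ with $p_j^{t+1}<t+1$, we have $p_j^t<t$, and the coordinate is
$$\mathrm{in}_{p^t}(z^t)_j+c\,\mathrm{in}_{p^{t+1}}(y)_j.$$
This is positive when $c$ is small enough. ∎

**Step 1: The first run finds $P^*$.** Suppose $j\in P^*$. By (E1) and (E2), some nonnegative $z\in L$ with $z_j>0$ has polynomial entries of degree at most $D$. It lies in every $\mathcal A_t$. Lemma 13(a) gives
$$p_j^t\le D\qquad\text{for all }t. \tag{7}$$

Suppose $j\notin P^*$. By (E1)–(E3), the row space contains a nonnegative vector $s$ with $s_j>0$ and polynomial entries of degree at most $D$. If $p_j^t<t$, then $\langle s,z^t\rangle=0$ and Lemma 13(b) give
$$0<s_jz_j^t\le-\sum_{k:\,p_k^t=t}s_kz_k^t.$$
The right side vanishes to order at least $t$, while $s_jz_j^t$ vanishes to order at most $D+p_j^t$. Hence $p_j^t\ge t-D$, which also holds when $p_j^t=t$.

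At $t=2D+1$, the retained columns are therefore exactly $P^*$.

**Step 2: The second run finds a positive vector.** After the deletion, (7) applies to every column. At $t=D+1$, Lemma 13(b) shows that $L_p$ contains a strictly positive vector. Program (2) returns one. Every coordinate of its lift has a positive leading coefficient, and so is positive for small $\epsilon$.

The number of programs solved is $(2D+1)+(D+1)+1=3D+3$.

**Step 3: Computing $L_p$.** We claim that every vector of $L_p$ has a polynomial lift of degree at most $D+\|p\|$.

Let $z\in L$ with $\nu(z)\ge p$, and decompose it by (E1). Each summand $h$ satisfies $|h_j|\le|z_j|$, so $\nu(h)\ge p$. By (E2), write $h=\phi g$, where $\phi\in\mathbb R(\epsilon)$ and $g$ has polynomial entries of degree at most $D$.

If $\mathrm{in}_p(h)\ne0$, then $\nu(\phi)=p_j-\nu(g_j)\le\|p\|$ for some $j$. Replace $\phi$ by its leading term. This preserves membership in $L$, the orders of vanishing, and $\mathrm{in}_p(h)$. The result is a polynomial vector of degree at most $D+\|p\|$. Summing these vectors proves the claim.

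For polynomial vectors of that degree, the conditions $M(\epsilon)z(\epsilon)=0$ and $\nu(z)\ge p$ are real linear equations in the coefficients. The space $L_p$ is a coordinate projection of their solution space. Since $\|p\|\le2D+1$, Gaussian elimination finds a basis of $L_p$, together with lifts, in polynomially many operations. ∎

## Appendix F: Proof of Theorem 11

**Step 1: System (3) describes the equilibria.** In a nonnegative solution with $\tau=1$, we have $q_i\in\mathcal Q_i^\epsilon$. Every deviation $q_i'\in\mathcal Q_i^\epsilon$ satisfies
$$-q_i'^\top U_iq_{-i}=f_i^\top\lambda_i+s_i^\top R_iq_i'\ge f_i^\top\lambda_i.$$
The last equation of (3) then gives zero exploitability. A nonnegative solution with $\tau=0$ has $q=0$.

Conversely, given an equilibrium, define bottom-up for each player
$$V[\sigma]=-(U_iq_{-i})[\sigma]+\sum_{I:pI=\sigma}\Bigl(\lambda_i[I]+\epsilon\sum_as_i[Ia]\Bigr),$$
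$$\lambda_i[I]=\min_aV[Ia],\qquad s_i[Ia]=V[Ia]-\lambda_i[I].$$
At the root, put $\lambda_i[\emptyset]=V[\emptyset]$ and $s_i[\emptyset]=0$. These variables satisfy the third equation of (3).

The recursion is backward induction in $\Gamma^\epsilon$, so $-V[\emptyset]$ is player $i$'s best-response payoff. At an equilibrium the two best-response payoffs sum to zero, which gives the last equation of (3). The recursion uses no division. Over $\mathbb R(\epsilon)$, it therefore extends an equilibrium to a solution $z$ with $\tau=1$ and $\nu(z)\ge0$.

**Step 2: An exact EFPE.** The coefficient of $\epsilon$ in (3) consists, up to sign, of the blocks $C_1,C_2,C_1^\top,C_2^\top$. Its rank is at most $2(K+1)$. Theorem 10 applies with $D=2K+2$ and uses at most $6K+9$ programs.

Equilibria exist and are completely mixed, so $\tau$ and all coordinates of $q$ belong to $P^*$. The output thus gives an $\epsilon$-EFPE $q(\epsilon)/\tau(\epsilon)$ for every small $\epsilon$. The limits
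$$x[Ia]=\lim_{\epsilon\to0}\frac{q[Ia](\epsilon)}{q[pI](\epsilon)}$$
exist because the ratios are bounded rational functions. They can be read from the lowest nonzero coefficients, and they form an EFPE.

**Step 3: The set $\mathcal E$.** Let $p$ and $L_p$ be those at the end of the second run. For $\bar z\in L_p$ and a sequence $\sigma$, let $\varphi(\bar z)[\sigma]$ be the coordinate of $\bar z$ belonging to $q[\sigma]$ if its exponent in $p$ is zero, and let it be zero otherwise. We claim that
$$\mathcal E=\{\varphi(\bar z):\ \bar z\in L_p,\ \bar z\ge0,\ \bar z_\tau=1\}. \tag{8}$$

Take the nonnegative elementary solutions of (3) with $\tau=1$, and call their $q$-components $q^1(\epsilon),\dots,q^r(\epsilon)$. By Step 1, (E1) and the first paragraph of Appendix E, their convex hull is the set of realization plans of $\epsilon$-EFPEs for every small $\epsilon$. These curves are bounded rational functions, so
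$$\mathcal E=\operatorname{conv}\{q^1(0),\dots,q^r(0)\}.$$

By Step 1, each $q^k$ extends to a nonnegative solution $z$ with $\tau=1$ and $\nu(z)\ge0$. This solution is supported in $P^*$, and Lemma 13(a) gives $\nu(z)\ge p$. Hence $p_\tau=0$ and $\varphi(\mathrm{in}_p(z))=q^k(0)$. The right side of (8) is convex, so it contains $\mathcal E$.

Conversely, let $\bar z\in L_p$ be strictly positive with $\bar z_\tau=1$. Any lift of $\bar z$ is positive for small $\epsilon$, and its equilibria $q(\epsilon)/\tau(\epsilon)$ converge to $\varphi(\bar z)$. Thus $\varphi(\bar z)\in\mathcal E$. Since $L_p$ contains a strictly positive vector, such vectors are dense in the polyhedron in (8). The set $\mathcal E$ is closed, so (8) follows. ∎
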